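# Computing Good Local Optima in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Awasthi call a clustering a good local optimum if each point is nearer to its center than to all points of the other clusters. They compute one in polynomial time, assuming that half of each cluster behaves like its center. They ask whether sampling can make this fast and whether the assumption can be weakened. We answer both questions, in every metric and with no such assumption.

Suppose a nontrivial good local optimum on $n$ points has clusters of size at least $r$. In time $n\cdot\mathrm{poly}(n/r,1/\epsilon,\log n)$ we find a nontrivial clustering, with clusters of size at least $(1-\epsilon)r$, in which all but $\epsilon r$ points satisfy the definition. Given $k$ instead of $r$, in time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$ we build a few spanning trees that approximately contain every good $k$-clustering. We also match the $k$-median or $k$-means cost of the best one within a factor $1+\epsilon$. This gives a near-linear-time approximation scheme under 2-metric perturbation resilience. Finding an exactly good local optimum requires $\Omega(n^2)$ distances, and uniform sampling cannot replace our adaptive sampling.

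## 1 Introduction

Clustering objectives such as $k$-median and $k$-means are hard to optimize, and practitioners settle for local optima. Bakshi and Awasthi [4] proposed aiming directly for a *good* local optimum, in which no point is as close to an outsider as it is to its own center. The condition involves no margin, and it follows from several stability assumptions in the literature.

Local methods are also popular because they are fast. They compare each point with a few centers and never see most pairwise distances. The algorithms of [4] examine all of them. They also assume that the inner half of each cluster consists of points that behave like the center. That paper closes by asking whether a random sample would suffice, and whether fewer center-like points would do. The two questions pull against each other: if only one point of a cluster can serve as its center, a small sample will miss it. We consider both at once:

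*Can a good local optimum be found in near-linear time when each cluster may have only one usable center?*

We show that it can, up to an error that is provably unavoidable. The main tool is a substitute for the minimum spanning tree. Good clusters are connected in that tree [12], but computing it takes quadratically many distances. We instead build trees from small weighted samples. Although a sample may miss the true centers, a second sample lets us *certify*, for almost every possible center, that the tree treats its clusters correctly on a small test set. We raise the weight of the uncertified centers and repeat. The test set may be chosen after seeing the tree. This lets us use as a test set a short proof that the tree contains no solution.

**The case of unknown $k$:** As in [4], the user may give a minimum cluster size in place of $k$. Our algorithm then needs no promise about the input. It returns an almost good clustering that no good clustering with large clusters splits further.

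### 1.1 Related Work

When imposed on the global optimum, the condition above is known as weak center proximity [6]. After work on larger resilience factors [3, 7], Makarychev and Makarychev [12] (see also [2]) showed that 2-metric perturbation resilience implies it. They recover the optimum by dynamic programming on the minimum spanning tree. This is the closest work to ours, and Lemma 3.1 adapts their connectivity argument. Their algorithm reads every distance, and it does not look for a good clustering when the optimum is not good.

The faster algorithms that we know of need a substantial margin. The sublinear $k$-median algorithm of Balcan and Liang [7] needs large clusters and a resilience factor above $2+\sqrt3$. Agarwal et al. [1] find the exact optimum in near-linear time for factors at least $2+\sqrt3$, in Euclidean space of fixed dimension. Voevodski et al. [15] use few one-versus-all distance queries under approximation stability. Without assumptions, near-linear time gives a constant-factor approximation [13]. Returning a tree that contains the target clustering follows Balcan, Blum and Vempala [5].

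We borrow three general techniques: iterative reweighting [11, 9], the double-sample argument [14], and duality for packing subtrees of a tree [8].

## 2 Notation and Preliminaries

An instance is a metric $d$ on a set $S$ of $n\ge2$ points. A distance query takes unit time. The *row* of a point is the list of its distances to all points. Running times and row counts are in expectation, and "with high probability" means with probability $1-O(1/n)$.

A clustering is a partition $C_1,\dots,C_t$ of $S$ with centers $c_i\in C_i$. It is *nontrivial* if $t\ge2$. Write
$$B_c(p)=\{x\in S: d(p,x)\le d(p,c)\}.$$

**Definition 2.1 (Good Local Optimum [4]).** A point $p\in C_i$ is *stable* if $B_{c_i}(p)\subseteq C_i$. A clustering is *good* if all points are stable.

In a good clustering each point belongs to its unique nearest center, so the centers determine the partition.

**Definition 2.2.** A clustering is *$(r,\epsilon)$-good* if every cluster has at least $(1-\epsilon)r$ points and at most $\epsilon r$ points of $S$ are unstable. A clustering $\mathcal C$ *splits* a clustering $\mathcal D$ if it has more clusters and, after deleting at most $r/4$ points, each cluster of $\mathcal C$ lies inside a cluster of $\mathcal D$.

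Our results are the following.

**Theorem 2.1.** *Given any instance, an integer $1\le r\le n$ and $\epsilon\in(0,1/2]$, there is an algorithm that reads $\mathrm{poly}(n/r,1/\epsilon,\log n)$ rows and runs in time $n\cdot\mathrm{poly}(n/r,1/\epsilon,\log n)$. With high probability it outputs an $(r,\epsilon)$-good clustering that is not split by any good clustering whose clusters all have size at least $r$.*

Every nontrivial clustering splits $\{S\}$. The algorithm therefore solves the following **basic task**: given that a nontrivial good clustering with clusters of size at least $r$ exists, find a nontrivial $(r,\epsilon)$-good clustering. With $\epsilon=1/(2n)$, the output is exactly good and the time is polynomial.

**Theorem 2.2.** *Given any instance, $k\le n$ and $\epsilon\in(0,1]$, each of the following can be computed with high probability in time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$.*

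*(a) A list of $O(k\log n)$ spanning trees of $S$ with the following property. For every good clustering $\mathcal C$ with at most $k$ clusters, more than half of the trees have a partition into at most $k$ subtrees that agrees with $\mathcal C$ on all but $\epsilon n$ points. This uses $O(k^3\epsilon^{-1}\log^3n)$ rows.*

*(b) A set of at most $k$ centers whose $k$-median cost is at most $1+\epsilon$ times that of every good clustering with at most $k$ clusters. The same holds for $k$-means with centers in $S$.*

The clustering in (b) need not itself be good. The optimum of a 2-metric perturbation resilient instance is good [12, Corollary 3.3], so (b) is an approximation scheme for these instances.

**Theorem 2.3.** *The basic task has the following limits.*

*(a) For $r=n/3$ and $\epsilon\le1/100$, solving it with probability $2/3$ takes $\Omega(\min\{n/\epsilon,n^2\})$ distance queries.*

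*(b) For $\epsilon=1/10$ and some $r\ge n/3$, the rows of $o(n^{1/3})$ uniformly random points do not suffice even to name the centers of a solution with probability $2/3$.*

*(c) For $\epsilon=1/10$ and any fixed $\gamma\in(0,1]$, it becomes NP-hard if the promised clustering may have $n^\gamma$ unstable points.*

We begin with unknown $k$.

## 3 Algorithm and Analysis for Theorem 2.1

We first describe the routine that builds trees. Section 4 uses it as well.

**Definition 3.1 (Stable Sets).** For $c\in U\subseteq S$, a set $C\subseteq U$ is *$c$-stable in $U$* if $B_c(p)\cap U\subseteq C$ for every $p\in C$.

These are the sets closed under the arcs $p\to x$ with $x\in B_c(p)\cap U$. If $C$ is $c$-stable in $U$ and $c\in U'\subseteq U$, then $C\cap U'$ is $c$-stable in $U'$.

**Definition 3.2 (Trees and Patterns).** For nonempty $R\subseteq S$, the tree $T(R)$ is a minimum spanning tree of $R$, with every other point attached as a leaf to its nearest point of $R$. Ties are broken by a fixed rule.

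The *pattern* of a set $V$ in a spanning tree $T$ consists of $V$ and all triples $(a,w,b)\in V^3$ such that $w$ lies on the path from $a$ to $b$. A set $C$ is *convex on $V$* if $a,b\in C$ implies $w\in C$ for each such triple.

The *skeleton* of $V$ is the smallest subtree of $T$ containing $V$, with its degree-two vertices outside $V$ suppressed. It has at most $2|V|$ vertices, and together with $V$ it determines the pattern. Listing $V$ and the skeleton's edges shows that, over all trees, there are at most $n^{5v}$ patterns with $1\le|V|\le v$.

**Definition 3.3 (Clearing).** Given a pattern on $V$, a set $U$ *clears* a point $c$ if every set that is $c$-stable in $U\cup V\cup\{c\}$ is convex on $V$.

If $U$ clears $c$, so does every superset of $U$. To test clearing, check for each triple $(a,w,b)$ that $w$ is reachable from $\{a,b\}$ along the arcs above. This takes time $\mathrm{poly}(|U|+|V|)$ and uses only the rows of $U\cup V$. In particular, it does not need the row of $c$.

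The routine takes a procedure Select that, given $R$, returns a nonempty set of at most $v$ points. Select may use fresh random coins.

```
Algorithm 1: TreeList(k, v, Select)

h ← ⌈3 ln(24 k n^(5v))⌉;  ℓ ← 24kh;  M ← ⌈4k log₂ n⌉
give every point weight 1
while fewer than M pairs have been recorded do
    form R and R', each by ℓ independent draws proportional to weight
    V ← Select(R)
    X ← points that R ∪ R' does not clear for the pattern of V in T(R)
    if X has at most a 1/(6k) fraction of the total weight then
        record (T(R), V) and double the weight of each point of X
```

For Theorem 2.1, Select tries to find a clustering in $T(R)$. If it fails, it returns the points that explain the failure. We force progress with a nonempty set $Z$ of *seeds*, which must go to different clusters. Put
$$\kappa=\lfloor 2n/r\rfloor,\qquad m=\left\lceil \frac{12(3\kappa+11)\,n\ln n}{\epsilon^2r}\right\rceil,\qquad s=\Big(1-\frac\epsilon2\Big)\frac{mr}{n}.$$

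Each call draws a fresh *sample* of $m$ independent uniform points, which we count with multiplicity. Let $Q$ be the set of sample points and seeds. Let $H$ be the subtree of $T(R)$ on $R\cup Q$, rooted arbitrarily, and let $H_u$ consist of $u$ and its descendants. Set $\nu(x)=x$ for $x\in H$. Any other point $x$ is a leaf of $T(R)$, and $\nu(x)$ denotes its neighbor.

**Definition 3.4 (Pieces).** A *piece* with center $c\in S$ is a connected set $A\subseteq H$ that contains at least $s$ sample points and at most one seed, and satisfies
$$\nu(B_c(p))\subseteq A\quad\text{for all }p\in A\cap Q.$$
A vertex $u$ is *feasible* if some family of disjoint pieces inside $H_u$ covers $Q\cap H_u$.

The center of a piece may be any of the $n$ points, whether or not it was drawn.

```
Algorithm 2: Solve(R), for seeds Z

draw the sample, read the rows of Q, and find the feasible vertices of H
if the root is feasible then
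    take disjoint pieces covering Q
    grow them along tree edges into a partition of T(R) into subtrees
    report this partition with the pieces' centers, and return Q
else
    φ(u) ← 1 if u is infeasible, 0 otherwise
    y(u) ← φ(u) − (sum of φ over the children of u)
    V₀ ← Q ∪ {u : y(u) ≠ 0}
    for p ∈ Q and w ∈ V₀ do
        x(p,w) ← a point nearest to p among those x for which
                 w lies on the path from p to x in T(R)
    return V₀ together with all the points x(p,w)
```

Let Separate($Z$) run TreeList($\kappa$, $4(m+|Z|)^2$, Solve) and return the first clustering reported, if there is one.

```
Algorithm 3: Main

D ← {S}, with any center
repeat
    draw one uniform point from each cluster of D, and one more from S
    if these points are distinct then
        let Z be their set and run Separate(Z)
        if it returns a clustering then replace D by it
until ⌈6(n/r) ln n⌉ consecutive trials leave D unchanged
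output D
```

### 3.1 Analysis

We first show that $T(R)$ is correct for every center that happens to lie in $R$.

**Lemma 3.1.** *For the pattern of any set $V$ in $T(R)$, the set $R$ clears every $c\in R$.*

*Proof.* Let $C$ be $c$-stable in $R\cup V$, let $x\in C\setminus\{c\}$, and let $x'\in R$ be the next vertex on the tree path from $x$ to $c$. We claim that $d(x,x')\le d(x,c)$. If $x\notin R$, this holds because $x'$ is its nearest point in $R$. If $x\in R$, it holds because otherwise exchanging the edge $xx'$ for $xc$ would give a lighter spanning tree of $R$.

Thus $x'\in C$, and by induction $C$ contains the whole path. So $C$ is connected in $T(R)$, and hence convex on $V$. □

The next lemma extends this to most centers outside $R$. The difficulty is that clearing a point may use a long chain of arcs, so it can depend on all of $R$. For this reason the second sample $R'$ is part of the algorithm as well as the analysis.

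**Lemma 3.2.** *Whatever the current weights, an iteration of TreeList records a pair with probability at least $1/2$.*

*Proof.* Fix the coins of Select, and let $\mu$ be the normalized weights. Draw $c_1,\dots,c_{2\ell+1}$ independently from $\mu$. Let the first $\ell$ draws form $R$ and the next $\ell$ form $R'$. Let $\pi$ be the resulting pattern, which depends only on $R$.

For any pattern $\pi'$, let $N(\pi')$ be the set of indices $i$ such that $\{c_1,\dots,c_{2\ell+1}\}$ does not clear $c_i$ for $\pi'$. By Lemma 3.1 and monotonicity, $N(\pi)$ misses $\{1,\dots,\ell\}$. Permuting the last $\ell+1$ draws changes neither $\pi$ nor the set of all draws. Therefore
$$\mathbb E\,\mu(X)=\Pr[\,2\ell+1\in N(\pi)\,]=\frac{\mathbb E|N(\pi)|}{\ell+1}.$$

For a fixed $\pi'$, exchangeability shows that $N(\pi')$, given its size, is a uniformly random set of indices. The probability that it has size at least $h$ and misses $\{1,\dots,\ell\}$ is at most $\big(\frac{\ell+1}{2\ell+1}\big)^h\le(2/3)^h$. A union bound over patterns gives
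$$\Pr[\,|N(\pi)|\ge h\,]\le n^{5v}(2/3)^h\le\frac1{24k}.$$
Since $|N(\pi)|\le\ell+1$ always, we get $\mathbb E\,\mu(X)\le \frac h{\ell+1}+\frac1{24k}\le\frac1{12k}$. Markov's inequality finishes the proof. □

**Lemma 3.3.** *Let $k\le2n$. TreeList makes $O(k\log n)$ calls to Select in expectation. Outside these calls it reads $O(k^2v\log^2n)$ rows and takes time $n\cdot\mathrm{poly}(k,v,\log n)$. For every good clustering with at most $k$ clusters, more than half of the recorded pairs $(T,V)$ have all of its clusters convex on $V$.*

*Proof.* By Lemma 3.2, the expected number of iterations is at most $2M$. Each reads at most $2\ell+v=O(kv\log n)$ rows and performs $n$ clearing tests.

The final total weight is at most $n(1+\frac1{6k})^M$. If a point was doubled $j$ times, then $2^j$ is at most this total, so
$$j\le\log_2n+\frac{M\log_2e}{6k}<\frac M{2k}.$$
Thus any $k$ centers are all cleared for more than half of the recorded pairs. For these pairs $S$ clears them too. A cluster of a good clustering with center $c$ is $c$-stable in $S$, so it is convex on $V$. □

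We now turn to Solve. Say that a vertex *hangs from* a connected set $A\subseteq H$ if it is outside $A$ and its parent is in $A$.

**Lemma 3.4.** *A vertex $u$ is feasible if and only if one of the following holds:*

1. *$u\notin Q$ and all children of $u$ are feasible.*
2. *Some piece has top vertex $u$, and all vertices hanging from it are feasible.*

*Solve runs in time $n\cdot\mathrm{poly}(|R|+|Q|)$.*

*Proof.* Consider disjoint pieces in $H_u$ that cover $Q\cap H_u$. If none contains $u$, then $u\notin Q$ and each piece lies in the subtree of one child. If a piece $A$ contains $u$, each other piece lies in the subtree of one vertex hanging from $A$. This proves necessity. For sufficiency, combine the families for those subtrees, adding the piece itself in case 2.

For the running time, first compute, for each $p\in Q$ and $w\in H$, the least distance from $p$ to $\nu^{-1}(w)$. Each set $\nu(B_c(p))$ can then be listed in time $O(|H|)$.

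Process $H$ from the leaves upward. To test condition 2 at $u$, try each $c\in S$ and each $z\in Z$. Forbid the vertices outside $H_u$ and the seeds other than $z$. Impose the following implications on membership in $A$:

- A vertex of $H_u$ other than $u$ forces its parent.
- A vertex of $H_u$ forces its infeasible children.
- A vertex $p\in Q$ forces $\nu(B_c(p))$.

There is a unique largest set that obeys these implications and avoids the forbidden vertices. It consists of the vertices from which no forbidden vertex is reachable. Condition 2 holds exactly when, for some $c$ and $z$, this set contains $u$ and at least $s$ sample points. The pieces are recovered by backtracking. Finally, each $x(p,w)$ is found in one pass over $T(R)$. □

The next lemma shows that a failure of Solve has a short explanation, whose size does not depend on $|R|$.

**Lemma 3.5.** *Suppose the root is infeasible, and let $V$ be the returned set. Then $|V|\le4|Q|^2$. Moreover, let $\mathcal C$ be any good clustering in which each cluster has at least $s$ sample points and at most one seed. Then some cluster of $\mathcal C$ is not convex on $V$.*

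*Proof.* For a connected set $A\subseteq H$ with top vertex $u$, the sum of $y$ over $A$ telescopes:
$$y(A)=\varphi(u)-\sum_{w\text{ hanging from }A}\varphi(w).$$
Together with Lemma 3.4, this gives
$$y(H)=1,\qquad y(A)\le0\ \text{ for every piece }A,\qquad y(u)\le0\ \text{ for }u\notin Q.\tag{1}$$
The values of $y$ are integers at most 1, so its positive values sum to at most $|Q|$. Hence fewer than $|Q|$ vertices have negative value. It follows that $|V_0|\le2|Q|$ and $|V|\le4|Q|^2$.

Now suppose that every cluster $C_i$ of $\mathcal C$ is convex on $V$. Let $A_i$ be the union of the tree paths from $p$ to $\nu(x)$, over all $p\in C_i\cap Q$ and $x\in B_{c_i}(p)$. It is connected, because each such $p$ is joined to $\nu(c_i)$. We claim that
$$A_i\cap V_0\subseteq C_i.\tag{2}$$
Let $w\in V_0$ lie on one of these paths. Then $w$ lies on the path from $p$ to $x$, so
$$d(p,x(p,w))\le d(p,x)\le d(p,c_i).$$
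As $p$ is stable, $x(p,w)\in C_i$. The triple $(p,w,x(p,w))$ belongs to the pattern of $V$, so convexity gives $w\in C_i$. This proves (2).

By (2), $A_i\cap Q=C_i\cap Q$, so $A_i$ is a piece with center $c_i$. Each point of $Q$ lies in exactly one $A_i$. Each other point of $V_0$ lies in at most one and has negative value. Thus $\sum_iy(A_i)\ge y(H)=1$, which contradicts (1). □

**Lemma 3.6.** *With probability $1-O(n^{-8})$, both of the following hold for Separate($Z$).*

1. *Any clustering it returns is $(r,\epsilon)$-good.*
2. *It returns a clustering if some good clustering with clusters of size at least $r$ puts the seeds in different clusters.*

*A returned clustering always has between $|Z|$ and $\kappa$ clusters.*

*Proof.* The pieces cover the seeds and contain at most one each, so there are at least $|Z|$ of them. There are at most $m/s\le2n/r$.

In a reported partition, each $x$ is in the same cluster as $\nu(x)$. So if $p\in Q$ lies in a piece with center $c$, its cluster contains $B_c(p)$, and in particular $c$. The report is therefore a clustering in which every sample point is stable.

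If the hypothesis of item 2 holds, fix one such clustering $\mathcal C$ before the run. Consider one call to Solve, and condition on $R$. The sample is independent of $T(R)$. There are at most $\kappa n^{2\kappa}\le n^{3\kappa}$ ways to partition $T(R)$ into at most $\kappa$ subtrees and choose their centers. By Chernoff bounds, each of the following events has probability at most $\exp(-\epsilon^2mr/(12n))\le n^{-3\kappa-11}$:

- A fixed set of more than $\epsilon r$ points receives no sample point.
- A fixed set of fewer than $(1-\epsilon)r$ points receives at least $s$.
- A fixed set of at least $r$ points receives fewer than $s$.

So, except with probability $n^{-10}$, the call can report only an $(r,\epsilon)$-good clustering, and every cluster of $\mathcal C$ receives at least $s$ sample points. The expected number of calls is $O(\kappa\log n)$, so with probability $1-O(n^{-8})$ this holds in every call. This gives item 1.

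On the same event, suppose that no call reports a clustering. By Lemma 3.5, for every recorded pair some cluster of $\mathcal C$ is not convex on $V$. Since $\mathcal C$ has at most $\kappa$ clusters, this contradicts Lemma 3.3. □

*Proof of Theorem 2.1.* Each replacement increases the number of clusters of $\mathcal D$, which never exceeds $\kappa$. So Main makes $O(\kappa^2\log n)$ trials, each with $|Z|\le\kappa+1$. Lemmas 3.3 and 3.4 give the bounds on time and rows. With high probability the conclusions of Lemma 3.6 hold in all trials, and then $\mathcal D$ is always $(r,\epsilon)$-good.

Suppose that a good clustering $\mathcal C$ with clusters of size at least $r$ splits the current $(r,\epsilon)$-good clustering $\mathcal D$. Let $E$ be the deleted set. The probability that some point drawn from a cluster $D_i$ of $\mathcal D$ lies in $E$ is at most
$$\sum_i\frac{|E\cap D_i|}{|D_i|}\le\frac{r/4}{r/2}=\frac12.$$
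If none does, these points lie in different clusters of $\mathcal C$. The extra point then falls in yet another cluster with probability at least $r/n$.

So $\mathcal C$ separates the seeds of a trial with probability at least $r/(2n)$. The probability that this fails in $\lceil6(n/r)\ln n\rceil$ consecutive trials is at most $n^{-3}$. When it succeeds, Lemma 3.6 shows that $\mathcal D$ is replaced. A union bound over the at most $\kappa$ values of $\mathcal D$ completes the proof. □

## 4 Algorithm and Analysis for Theorem 2.2

Both parts use TreeList with parameter $k$. Select chooses a set $Q$ and returns the vertex set $V$ of the skeleton of $Q$ in $T(R)$. We take $v$ to be twice the bound on $|Q|$.

For part (a), $Q$ is a fresh sample of $\lceil(3k+10)\epsilon^{-1}\ln n\rceil$ independent uniform points. We output the recorded trees.

For part (b), we use the coresets of Chen [10]. Let $z=1$ for $k$-median and $z=2$ for $k$-means. In any finite metric, one can compute in time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$ a set $Q$ of $\mathrm{poly}(k,1/\epsilon,\log n)$ points with weights $\omega_p>0$ such that, with high probability,
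$$\Big|\sum_{p\in Q}\omega_p\,d(p,K)^z-\sum_{p\in S}d(p,K)^z\Big|\le\frac\epsilon3\sum_{p\in S}d(p,K)^z\tag{3}$$
for all nonempty $K\subseteq S$ with $|K|\le k$. We use this same $Q$ in every call.

For each recorded pair, we partition the skeleton into at most $k$ subtrees and give each a center in $S$, so as to minimize the weighted cost of assigning each point of $Q$ to the center of its subtree. We output the centers of the cheapest solution found.

The minimization is a dynamic program as in [12]. A state consists of a skeleton vertex, the number of parts in its subtree, and the center serving that vertex. Children are merged one at a time. Each child either keeps its parent's center or starts a new part with its own best center. This takes time $O(nk^2|V|)$.

### 4.1 Analysis

**Lemma 4.1.** *Let $V$ be the vertex set of a skeleton in $T$, and suppose all clusters of $\mathcal C$ are convex on $V$. Then $T$ has a partition into subtrees, labeled by distinct clusters, that agrees with $\mathcal C$ on $V$. Each nonempty $C_i\cap V$ is connected in the skeleton.*

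*Proof.* Let $F_i$ be the smallest subtree of $T$ containing $C_i\cap V$. By convexity, $F_i\cap V=C_i\cap V$, which gives the last claim.

A vertex of $F_i$ outside $V$ is interior to a path that was suppressed into a skeleton edge. Then $F_i$ contains that entire path, including its ends in $V$. So the $F_i$ are pairwise disjoint. Growing the nonempty ones along tree edges gives the partition. □

*Proof of Theorem 2.2.* The bounds on time and rows follow from Lemma 3.3.

(a) Condition on $R$ in one iteration. There are at most $n^k$ good clusterings with at most $k$ clusters, and at most $n^{2k}$ labeled partitions of $T(R)$ into at most $k$ subtrees. A clustering and a partition that disagree on more than $\epsilon n$ points agree on $Q$ with probability at most $n^{-3k-10}$. So with high probability no such agreement occurs in any iteration.

By Lemmas 3.3 and 4.1, each good clustering agrees on $Q$ with a partition of the tree, for more than half of the recorded pairs. Those partitions therefore have error at most $\epsilon n$.

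(b) Let $\mathcal C$ be a good clustering with center set $K^*$, where $|K^*|\le k$. By the same two lemmas, its restriction to $V$ is a candidate in at least one of the dynamic programs. Since $\mathcal C$ assigns points to their nearest centers, this candidate has cost $\sum_{p\in Q}\omega_pd(p,K^*)^z$. The output centers have coreset cost no larger than this. By (3), their cost on $S$ is at most $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$ times that of $\mathcal C$. □

## 5 Limitations of other approaches

One might hope to remove the error, to use only a uniform sample as suggested in [4], or to start from a clustering that is only almost good. We prove Theorem 2.3, which rules out each of these.

In the constructions, unspecified distances between distinct points equal 2. All nonzero distances lie in $[1,2]$, so the triangle inequality holds. In a nontrivial clustering, a stable point is at distance less than 2 from its center, since otherwise its ball would be all of $S$.

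*Proof of (a).* Let $n$ be large, and put $u=\lfloor\epsilon r\rfloor$ and $h=4u+12\le n/10$. Split $S$ into halves $A$ and $B$, and fix $b\in B$. Distances within $A$, and from $b$ to the rest of $B$, equal $3/2$. Choose $a\in A$ and an $h$-element set $P\subseteq B\setminus\{b\}$ uniformly at random, and put $d(a,p)=1$ for $p\in P$. The clusters $A\cup P$ and $B\setminus P$, with centers $a$ and $b$, satisfy the promise.

Consider any solution. It has at most three centers. Some point of $A\setminus\{a\}$ is stable and is not a center, so $A$ lies in one cluster whose center is in $A$. Every stable non-center in $B\setminus(P\cup\{b\})$ has center $b$. Hence $b$ is the center of a cluster that does not contain $a$, and every point of $P$ in this cluster is unstable.

The part of $B$ outside this cluster thus contains at least $h-u\ge3(u+3)$ points of $P$ and at most $u+3$ other points. Querying the distances from a random point of this part to $A$ reveals a distance 1 with probability at least $3/4$.

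So an algorithm with $q$ queries yields one that finds a distance 1 with $q+n/2$ queries and probability at least $1/2$. Until such a distance is found, the answers do not depend on $(a,P)$. Each fixed pair has distance 1 with probability at most $5h/n^2$. Therefore $(q+n/2)\cdot5h/n^2\ge1/2$, which gives $q\ge n^2/(20h)$. □

*Proof of (b).* Let $g$ be large, $N=g^3$ and $r=2N$. Take groups $G_1,G_2,G_3$ of sizes $N,N,2N$, three points $a_1,a_2,b$, and $2g^2$ further points called hubs. Split the hubs at random into equal sets $L_1,L_2$, and choose $\theta\in\{1,2\}$ at random. Assign each group point a hub, using uniformly random balanced maps $G_1\to L_1$, $G_2\to L_2$ and $G_3\to L_\theta$. The distances are as follows.

- Each group point is at distance $1.4$ from its hub.
- For $i=1,2$, the points of $G_i$ are at distance $1.2$ from $a_i$ and $1.6$ from $a_{3-i}$.
- The points of $G_3$ are at distance $1.6$ from $b$.
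- The points of $L_\theta$ are at distance 1 from $b$, and those of $L_{3-\theta}\cup\{a_{3-\theta}\}$ are at distance 1 from $a_\theta$.

The cluster $G_3\cup L_\theta\cup\{b\}$ with center $b$, and its complement with center $a_\theta$, satisfy the promise.

A solution has clusters of size at least $1.8N$, hence exactly two clusters, and at most $0.2N$ unstable points. Each cluster has more than $3g$ stable group points, so its center is one of $a_1,a_2,b$. The stable points of $G_3$ force $b$ to be a center.

Suppose the other center is $a_{3-\theta}$. A stable point of $G_\theta$ then needs its hub in the cluster of $a_{3-\theta}$, while a stable point of $G_3$ needs its hub in the cluster of $b$. Each hub in $L_\theta$ therefore leaves at least $g$ of its points unstable. This makes $N$ unstable points, a contradiction. So the centers are $b$ and $a_\theta$, and they reveal $\theta$.

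With probability $1-O(t/g+t^2/g^2)$, a uniform sample of $t$ points consists of group points with distinct hubs. Given the sample and this event, the hubs seen in their rows form a uniformly random sequence of distinct hubs, for either value of $\theta$. The rows contain no other random information. For $t=o(g)=o(n^{1/3})$, the probability of identifying $\theta$ is therefore at most $1/2+o(1)$. □

*Proof of (c).* We reduce from 3-coloring a graph $(W,E)$ with $|W|\ge2$. Put $q=3|W|+3|E|$, $N=\lceil(2q)^{1/\gamma}\rceil$ and $r=3N$. For each vertex $w$ and color $j$, create a group $G_{w,j}$ of $N$ points at mutual distance 1, and a point $c_{w,j}$. For each edge $e$ and color $j$, create a hub $h_{e,j}$. The points of $G_{w,j}$ are at distance $1.2$ from $c_{w,j'}$ for $j'\ne j$, at distance $1.4$ from $h_{e,j}$ for $e\ni w$, and at distance $1.6$ from $c_{w,j}$.

Given a proper coloring, form one cluster for each vertex $w$. If $w$ has color $j$, its cluster has center $c_{w,j}$. It contains the three groups of $w$, the three points $c_{w,\cdot}$, and the hubs $h_{e,j}$ with $e\ni w$. Place the remaining hubs anywhere. All group points are stable, so at most $q\le n^\gamma$ points are unstable.

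Conversely, a solution has at most $0.3N$ unstable points and at most $2|W|\le N/2$ centers. So every group has a stable non-center, and hence lies in a single cluster whose center is at distance less than 2 from it. A cluster has at least $2.7N$ points and $q\le N/2$, so it contains at least three groups. Its center must then be some $c_{w,j}$, and its groups are those of $w$. Give $w$ the color $j$.

If both ends of an edge $e$ received color $j$, stable points in both of their clusters would have $h_{e,j}$ in their balls, which is impossible. The coloring is therefore proper. □

## 6 Conclusion and Future Work

Good local optima can be approximated from a vanishing fraction of the distances, with no margin and with a single usable center per cluster. Lemma 3.3 may have other uses, since it applies to any computation on the spanning tree whose failure can be explained by a few points.

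The polynomials in our bounds are large, especially in Theorem 2.1, and we have not tried to optimize them. Can the basic task be solved in time linear in both $n$ and $1/\epsilon$, up to logarithms, when $n/r$ is constant? This would match Theorem 2.3(a). It is also open whether the list in Theorem 2.2(a) can be replaced by one tree that serves all good clusterings at once.
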